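# An $O(\ln(2n/k))$ Bound on the $k$-th Eigenvalue in Ellipsoid Relaxations of Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamath and Karmarkar bound the minimum $f_{min}$ of $x^TQx$ over $\{-1,1\}^n$ by the smallest eigenvalue of $W^{-1/2}QW^{-1/2}$, where the diagonal matrix $W$ describes an ellipsoid around the cube. The best such bound can be off by a factor of order $\ln n$. We ask how far off the other eigenvalues have to be. For $Q\neq0$ with zero diagonal and $0<\epsilon\le1/2$, we show that one ellipsoid keeps the $k$-th smallest eigenvalue above $((1+\epsilon)\ln(n/k)+O(\ln(1/\epsilon)))f_{min}$ for all $k$ at once. For any symmetric $Q$ with a negative eigenvalue, the same holds with $2+\epsilon$ in place of $1+\epsilon$ and the minimum over $[-1,1]^n$ in place of $f_{min}$. Both leading constants are best possible as $n/k\to\infty$. We also determine, to leading order, the worst case of the bound after $k-1$ well chosen variables are deleted.

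**Keywords:** Bounds, eigenvalues, ellipsoids, Grothendieck inequality, quadratic optimization.

## 1 Outline

Section 2 poses the question, states the answer and relates it to earlier work. Section 3 builds the ellipsoid for a general matrix from a random walk in the box. Section 4 halves the leading constant when the diagonal is zero. Section 5 gives matching examples. Section 6 applies the ellipsoid to computing bounds and to cuts in symmetric graphs, and Section 7 lists what remains open.

## 2 Introduction

Let $Q$ be a real symmetric matrix of order $n\ge2$ with at least one negative eigenvalue. We study the problem

$$\min f(x)=x^TQx\qquad s.t.\ x\in S=\{-1,1\}^n,\tag{1}$$

whose optimal value is $f_{min}$. Let $f_B<0$ be the minimum of $f$ over the box $B=[-1,1]^n$. Removing the diagonal of $Q$ changes $f$ by a constant on $S$, so zero diagonal is the natural normalization of (1). In that case $f$ is affine in each variable and $f_B=f_{min}$.

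Let $U$ be the set of positive vectors in $R^n$ with sum 1. For $w\in U$ and $W=diag(w)$, the ellipsoid $E(w)=\{x\,|\,x^TWx\le1\}$ contains $B$. Denote the eigenvalues of $W^{-1/2}QW^{-1/2}$ by

$$\lambda_1(w)\le\lambda_2(w)\le\dots\le\lambda_n(w).$$

Kamath and Karmarkar [7] use $\lambda_1(w)$, the minimum of $f$ over $E(w)$, as a lower bound on $f_{min}$. They optimize it by what is now called semidefinite programming, and they ask about its quality.

That question has been answered. The best ratio $\lambda_1(w)/f_B$ is $O(\ln n)$ [13] [11] [5], and this order is attained even with zero diagonal [2]. For zero diagonal the upper bound was recently improved to $\ln n-\ln\ln n+O(1)$ [16]. Approximating $f_{min}$ within $(\ln n)^{1-o(1)}$ is hard under quasi-polynomial reductions [12].

These results concern one of the $n$ critical values of $f$ on the boundary of $E(w)$. We ask about the others: *in how many independent directions must an enclosing ellipsoid overshoot the optimum by a given factor?*

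The fraction of such directions turns out to decay exponentially in the factor, independently of the dimension. Throughout, $C$ denotes an absolute constant that may change from line to line. If $Q$ has zero diagonal and $0<\epsilon\le1/2$, we find a single $w\in U$ with

$$\frac{\lambda_k(w)}{f_{min}}\le(1+\epsilon)\ln\frac nk+C\ln\frac1\epsilon,\qquad k=1,\dots,n.\tag{2}$$

Consequently, for each $0<t<1$ there is a constant $C_t$ such that every such $Q$ satisfies

$$\inf_{w\in U}\ \frac1n\,tr\exp\left(\frac{t}{f_{min}}W^{-1/2}QW^{-1/2}\right)\le C_t.\tag{3}$$

For $t>1$ no such constant exists. The bound $(1+o(1))\ln n$ on the classical ratio is what remains of (3) when all but one term of the trace is discarded.

One can also ask that the bad directions be coordinate directions. Define

$$r_k(Q)=\inf_{w\in U}\max\{0,\lambda_k(w)/f_B\}.$$

Next, delete fewer than $k$ variables, take the best ellipsoid bound for the remaining principal submatrix, and divide it by the value $f_B$ of the whole problem. Let $s_k(Q)$ be the least ratio obtainable in this way. With $\ell=\ln(n/k)$, we prove that the suprema over matrices of order $n$ are as follows, each up to an additive $O(\ln(2+\ell))$.

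| | all $Q$ | zero diagonal |
|---|---|---|
| $\sup r_k(Q)$ | $2\ell$ | $\ell$ |
| $\sup s_k(Q)$ | $2\ell$ | $\min\{\ln n,\,2\ell\}$ |

*Table 1: Worst case ratios*

Thus deleting one percent of the variables always makes the ratio bounded. For zero diagonal, deleting up to $\sqrt n$ variables gains nothing to leading order in the worst case.

We know of no earlier study of $r_k$ for $k>1$. The nearest results use other benchmarks. Grothendieck factorization gives weights for which all $|\lambda_k(w)|$ are $O(\|Q\|_{\infty\to1})$, and it is used to find large submatrices of small norm [15] [9]. But $\|Q\|_{\infty\to1}$ can be about $n$ times $|f_{min}|$, as for the adjacency matrix of a complete graph. Janzer, Tomon and Yip [6] prove a one-sided theorem on principal submatrices. Its benchmark is the semidefinite value, from which the known passage to $f_B$ costs a factor of order $\ln n$.

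Several of our tools are borrowed. Walks that freeze coordinates and are steered by semidefinite programs come from discrepancy theory [4] [10], and have been used for rounding [1]. Our use differs in that we discard the end point and keep the average of the *dual* solutions met along the way. The examples of Section 5 follow the gap constructions of [13] [2] [3] [8], with the constants tracked. Asking one ellipsoid to work at all scales is in the spirit of Pisier's regular $M$-ellipsoids [14]. We claim nothing new for $k=1$, where the upper bound of [16] has a better second term than ours.

## 3 Random Walk Approach to the Problem

It is convenient to change signs. Put

$$A=-Q,\qquad g=g(A)=\max_{x\in B}x^TAx=-f_B,\qquad\gamma_k(w)=-\lambda_k(w).$$

By the Courant–Fischer theorem, $\gamma_k(w)\le\gamma$ if and only if $x^TAx\le\gamma\,x^TWx$ on some subspace of codimension less than $k$. We write $e$ for the vector of ones and $[n]$ for $\{1,\dots,n\}$.

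### 3.1 Bounds for Principal Submatrices

For $F\subseteq[n]$ let $A_F$ be the corresponding principal submatrix, and define

$$\begin{aligned}v(F)&=\min\{e^Tz\,|\,z\ge0,\ diag(z)\succeq A_F\}\\&=\max\{tr(A_FX)\,|\,X\succeq0,\ X_{ii}\le1\},\end{aligned}\tag{4}$$

with $v(\emptyset)=0$. The two programs are dual and strictly feasible, so their values agree and are attained. For zero diagonal the condition $z\ge0$ is automatic, and the first program is the one solved in [7].

Normalizing $z$ shows that $-v(F)$ is the best ellipsoid bound for $Q_F$. Hence

$$s_k(Q)=\min_{|R|<k}v([n]\setminus R)/g.$$

**Lemma 3.1 Comparison of the two ratios**

*We have $r_k(Q)\le s_k(Q)$, with equality for $k=1$.*

**Proof:**
Let $|R|<k$, let $z$ be optimal in (4) for $F=[n]\setminus R$, and extend $z$ by zeros. For $\delta>0$ take $w\in U$ proportional to $z+\delta e$. Then $x^TAx\le(e^Tz+n\delta)x^TWx$ whenever $x$ vanishes on $R$. So $\gamma_k(w)\le v(F)+n\delta$, and we let $\delta\to0$.

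For the equality, note that $z=\gamma_1(w)w$ is feasible in (4) for $F=[n]$ and every $w\in U$. ∎

### 3.2 Description of an Algorithm

Fix $0<\eta\le1/2$ and put $\theta=1-\eta$. The algorithm in Figure 1 walks from the center of the box and freezes each variable that comes close to $\pm1$. The covariance of a step is the optimal matrix in (4) for the variables that are still free.

---

**Weights** *(in: $A,\eta$; out: $w,z,\tau$)*

1. Set $N=\lceil n/\eta^2\rceil$ and $x^{(0)}=0$.
2. For $K=0,\dots,N-1$ do steps 3 to 5.
3. Let $F_K=\{i\,|\,|x_i^{(K)}|<\theta\}$.
4. Let $z^{(K)},X^{(K)}$ be optimal in (4) for $F_K$, extended by zeros.
5. Draw $\sigma$ uniformly from $S$ and set $x^{(K+1)}=x^{(K)}+N^{-1/2}(X^{(K)})^{1/2}\sigma$.
6. Set $z=\frac1N\sum_{K<N}z^{(K)}$ and $w=\theta z/(e^Tz)+\eta e/n$.
7. For each $i$ set $\tau_i=\frac1N|\{K<N\,|\,i\in F_K\}|$.

*Figure 1: Construction of the weights*

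---

Row $i$ of $(X^{(K)})^{1/2}$ has Euclidean norm at most 1, and it is zero if $i\notin F_K$. So a free coordinate moves by at most $\sqrt{n/N}\le\eta$, and a frozen one does not move. The walk therefore stays in $B$ and the sets $F_K$ decrease. In particular, a run needs at most $n$ different semidefinite programs.

Since $F_0=[n]$, we have $0<\tau_i\le1$ and $e^Tz>0$. Hence $w\in U$.

### 3.3 Properties of the Walk

The first lemma bounds the dual solutions by the true optimum.

**Lemma 3.2 Total weight**

$\mathbb E\,e^Tz\le g$.

**Proof:**
Given the past, step $K$ has mean zero and covariance $X^{(K)}/N$. The expected increase of $x^TAx$ in that step is therefore

$$tr(AX^{(K)})/N=e^Tz^{(K)}/N.$$

Summing over $K$ gives $\mathbb E\,e^Tz=\mathbb E\,(x^{(N)})^TAx^{(N)}$. This is at most $g$ because $x^{(N)}\in B$. ∎

The second lemma says that a variable is unlikely to freeze early.

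**Lemma 3.3 Freezing times**

*For every $i$ we have $\mathbb E\exp(\theta^3/(2\tau_i))\le2/\eta$.*

**Proof:**
Let $0<t<1$ and $J=\lfloor tN\rfloor$. If $\tau_i\le t$ then $i\notin F_J$, that is, $|x_i^{(J)}|\ge\theta$. Applying $\cosh a\le e^{a^2/2}$ to each random sign, one step at a time, gives $\mathbb E\exp(\beta x_i^{(J)})\le\exp(\beta^2t/2)$ for all real $\beta$. Chernoff's bound now yields

$$\Pr(\tau_i\le t)\le2\exp(-\theta^2/(2t)).$$

This also holds for $t\ge1$, where the right side exceeds 1. So $\rho=\theta^2/(2\tau_i)$ satisfies $\Pr(\rho\ge s)\le2e^{-s}$ for all $s>0$, and

$$\mathbb E\,e^{\theta\rho}\le1+\int_0^\infty2\theta e^{(\theta-1)s}ds=\frac{1+\theta}{1-\theta}\le\frac2\eta.$$

∎

For $0<p\le1$ define

$$b(p)=\frac2{\theta^5}\ln\frac4{\eta^2p}.$$

We allow the size of a set of variables to be measured by any $\mu\in U$, since Section 4 needs this freedom. Given an ordering of the variables, let $c_i$ be the sum of $\mu_j$ over $j=i$ and all $j$ preceding $i$. Put

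$$R(p)=\{i\,|\,c_i<p\}.$$

This initial segment has $\mu$-mass less than $p$.

**Theorem 3.4 One ellipsoid for all scales**

*For every $\mu\in U$ there are $w\in U$ and an ordering of the variables such that, for all $0<p\le1$,*

$$x^TAx\le b(p)\,g\;x^TWx\quad\text{whenever }x\text{ vanishes on }R(p).\tag{5}$$

**Proof:**
Run the algorithm and put $Y=\sum_i\mu_i\exp(\theta^3/(2\tau_i))$. By Lemmas 3.2 and 3.3 and Markov's inequality,

$$\Pr(e^Tz>g/\theta)\le1-\eta,\qquad\Pr(Y>4/\eta^2)\le\eta/2.$$

So with probability at least $\eta/2$ we have both $e^Tz\le g/\theta$ and $Y\le4/\eta^2$. Fix such a run and order the variables by increasing $\tau_i$. Step 6 gives $z\le(g/\theta^2)w$.

Let $i$ be the first variable outside $R(p)$, so that $c_i\ge p$. If $x$ vanishes on $R(p)$, its support lies in $F_K$ for every $K<N\tau_i$. For these $K$ we have $x^TAx\le x^Tdiag(z^{(K)})x$. Summing over them, and using $z^{(K)}\ge0$ for the other $K$, we get

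$$\tau_i\,x^TAx\le x^Tdiag(z)x\le\frac g{\theta^2}x^TWx.$$

Every $j$ preceding $i$ has $\tau_j\le\tau_i$. Hence

$$p\exp(\theta^3/(2\tau_i))\le Y\le4/\eta^2,$$

which says that $1/(\theta^2\tau_i)\le b(p)$. This proves (5). ∎

A good run can be found without knowing $g$. We make $O(1/\eta)$ runs and, among those with $Y\le4/\eta^2$, keep the one with the least $e^Tz$. This succeeds with probability at least $0.99$.

**Corollary 3.5**

*For $0<\epsilon\le1/2$ there are $w\in U$ and an ordering of the variables such that, for every $k$ and every $x$ vanishing on the first $k-1$ variables,*

$$x^TAx\le\Big((2+\epsilon)\ln\frac nk+C\ln\frac1\epsilon\Big)\,g\;x^TWx.$$

*In particular, the expression in parentheses bounds both $\lambda_k(w)/f_B$ and $s_k(Q)$.*

**Proof:**
Take $\mu=e/n$, $p=k/n$ and $\eta$ a small constant multiple of $\epsilon$. Then $R(p)$ consists of the first $k-1$ variables. ∎

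## 4 Improving the Constant for Zero Diagonal

By Corollary 3.5, deleting about $\sqrt{nk}$ variables brings the ratio down to about $\ln(n/k)$. We shall show that when the diagonal is zero, these variables can be put back at a cost of only $O(k)$ dimensions. For $k=1$, sets of size $\sqrt n$ also appear in the argument of [16].

### 4.1 Restoring Deleted Variables

**Lemma 4.1**

*Let $A$ have zero diagonal, and let $R\subseteq G\subseteq[n]$. Suppose that $A_G\preceq\alpha W_G$ for some $w\in U$ and $\alpha>0$. For $x$ supported on $G$ write $x=y+s$, with $y$ supported on $G\setminus R$ and $s$ on $R$. Then for every integer $k\ge1$, the inequality*

$$x^TAx\le\theta\,y^TAy+\eta\alpha\,y^TWy+\alpha\Big(1+\frac{|R|}{\eta k}\Big)s^TWs$$

*holds on a subspace of codimension less than $k$ among the vectors supported on $G$.*

**Proof:**
The matrix $M=\alpha W_G-A_G$ is positive semidefinite. Since $y=x-s$ and $\theta+\eta=1$, convexity gives $y^TMy\le x^TMx/\theta+s^TMs/\eta$. Hence

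$$x^TMx\ge\theta\,y^TMy-s^TMs/\eta.$$

Substituting this in $x^TAx=\alpha\,y^TWy+\alpha\,s^TWs-x^TMx$, we get

$$x^TAx\le\theta\,y^TAy+\eta\alpha\,y^TWy+\alpha\,s^TWs+s^TMs/\eta.$$

Because $A$ has zero diagonal, the positive semidefinite matrix $\alpha^{-1}W_R^{-1/2}M_RW_R^{-1/2}$ has trace $|R|$. Fewer than $k$ of its eigenvalues exceed $|R|/k$. So fewer than $k$ linear conditions on $s$ ensure that $s^TMs\le\alpha(|R|/k)s^TWs$. ∎

### 4.2 Combining the Scales

**Theorem 4.2**

*If $Q$ has zero diagonal and $0<\epsilon\le1/2$, then some $w\in U$ satisfies (2) for all $k$.*

**Proof:**
Scale $A$ so that $g=1$. We apply Theorem 3.4 twice.

The first application uses $\mu=e/n$. It gives weights $w^0$ and, for each $k$, a set $G_k$ of $n-k+1$ variables with

$$A_{G_k}\preceq b(k/n)\,W^0_{G_k}.$$

The second application uses $\mu=(w^0+e/n)/2$. It gives weights $w^1$, and from now on $\mu$, $c_i$ and $R(p)$ refer to it. Since $\mu_i\ge1/(2n)$, we have $|R(p)|\le2pn$.

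Define a third vector by $w_i^2=\frac\eta2w_i^0c_i^{-\theta}$. Comparing a Riemann sum with its integral, we find

$$\sum_iw_i^2\le\eta\sum_i\mu_ic_i^{-\theta}\le\eta\int_0^1t^{-\theta}dt=1.$$

Let $w\in U$ be proportional to $w^1+2\eta w^0+6\eta w^2$, a vector whose sum is at most $1+8\eta$. This choice does not depend on $k$.

Now fix $k$ with $2k-1\le n$, and put

$$\alpha=b(k/n),\qquad p=(\eta^6k/n)^{1/(1+\theta)}.$$

We need three facts about these numbers:

$$\frac{pn}k=\eta^6p^{-\theta},\qquad p^\theta\le\eta^2,\qquad\alpha\le2b(p).$$

The first is the definition of $p$. The second follows from $\theta/(1+\theta)\ge1/3$, and the third from $k/n\ge p^2$.

Apply Lemma 4.1 with the weights $w^0$, the set $G=G_k$ and $R=R(p)\cap G_k$. For $i\in R$ we have $c_i<p$, so $w_i^0\le(2/\eta)p^\theta w_i^2$. Therefore

$$\Big(1+\frac{|R|}{\eta k}\Big)w_i^0\le\Big(1+\frac{2pn}{\eta k}\Big)\frac{2p^\theta}\eta\,w_i^2\le(2\eta+4\eta^4)w_i^2\le3\eta\,w_i^2.$$

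The vector $y$ vanishes on $R(p)$, so (5) gives $y^TAy\le b(p)\,y^TW^1y$. The restriction to $G_k$ and the conditions of Lemma 4.1 together have codimension at most $2k-2$. On the resulting subspace,

$$\begin{aligned}x^TAx&\le x^Tdiag\big(b(p)w^1+\eta\alpha w^0+3\eta\alpha w^2\big)x\\&\le(1+8\eta)\,b(p)\,x^TWx.\end{aligned}$$

It follows that

$$\begin{aligned}\gamma_{2k-1}(w)&\le\frac{2(1+8\eta)}{\theta^5}\left(\ln\frac4{\eta^2}+\frac{\ln(n/k)+6\ln(1/\eta)}{2-\eta}\right)\\&\le(1+C\eta)\ln\frac nk+C\ln\frac1\eta.\end{aligned}$$

For an arbitrary index $j$ take $k=\lceil j/2\rceil$. Then $\gamma_j(w)\le\gamma_{2k-1}(w)$ and $\ln(n/k)\le\ln(n/j)+\ln2$. Choosing $\eta$ to be a small constant multiple of $\epsilon$ gives (2). ∎

**Corollary 4.3**

*For zero diagonal and $0<t<1$, inequality (3) holds with $C_t=(2/(1-t))^C$.*

**Proof:**
Take $\epsilon=(1-t)/2$, so that $t(1+\epsilon)\le1-\epsilon$. By (2), the trace is at most

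$$\epsilon^{-C}\sum_{k=1}^n(n/k)^{1-\epsilon}\le n\,\epsilon^{-C-1}.$$

∎

## 5 Worst Case Analysis

### 5.1 A Family of Examples

We begin with a condition under which no choice of weights helps.

**Lemma 5.1 Evenly spread subspaces**

*Let $H$ be a subspace of dimension $d$ on which $x^TAx\ge\beta\|x\|^2$, where $\beta>0$. Suppose that the orthogonal projector onto $H$ has diagonal entries at most $d/\nu$. Then for all $w\in U$ and $k\le d$,*

$$\gamma_k(w)\ge\beta\nu\,\frac{d-k+1}d.$$

**Proof:**
The form $x^TWx$ restricted to $H$ has trace at most $d/\nu$. So its $k$-th smallest eigenvalue is at most $d/(\nu(d-k+1))$. On the span of its first $k$ eigenvectors, $x^TAx/x^TWx$ is at least the stated value. ∎

Next we construct an evenly spread subspace in which every vector has a large coordinate.

**Lemma 5.2 Covering by orthonormal bases**

*Let $u\ge3$ and $r=\lceil u^4\rceil$. There are unit vectors $v_1,\dots,v_m\in R^r$, forming $D\ge2$ orthonormal bases, such that $m=Dr\le u^Ce^{u^2/2}$ and*

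$$\max_iv_i^Ta\ge(u+1/u)\|a\|/\sqrt r\qquad\text{for all }a\in R^r.$$

**Proof:**
Put $t=(u+2/u)/\sqrt r$. Then $t^2\le1/2$, $rt^2\le u^2+5$ and $rt^4\le3$.

Let $\omega_r$ be the volume of the unit ball in $R^r$. The unit sphere has area $r\omega_r\le2r\omega_{r-1}$, and a cap has at least the area of its base. So for a fixed unit vector $a$ and a uniformly random unit vector $v$,

$$\Pr(v^Ta\ge t)\ge\frac{(1-t^2)^{(r-1)/2}}{2r}\ge\frac{e^{-u^2/2-4}}{2r}=:q.$$

Here we used $\ln(1-s)\ge-s-s^2$ for $0\le s\le1/2$.

The sphere has a net of radius $1/(u\sqrt r)$ with at most $(3u\sqrt r)^r$ points. Draw $D=\lceil q^{-1}r\ln(3u\sqrt r)\rceil+1$ independent uniformly random orthonormal bases. The probability that some net point has inner product less than $t$ with the first vector of every basis is at most $(3u\sqrt r)^re^{-qD}<1$.

Fix bases for which this does not happen. Passing from a net point to an arbitrary unit vector loses at most $1/(u\sqrt r)$, which gives the claim. ∎

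Let $V$ be the $m\times r$ matrix with rows $v_i^T$. Then $V^TV=DI$, so $P=VV^T/D$ is an orthogonal projector of rank $r$ with diagonal entries $r/m$. Define

$$A_0=\frac1mP-u^2(I-P).$$

To obtain a zero diagonal, replace each variable by a block of $T$ variables, and let $\bar x\in R^m$ be the vector of block averages. Let $A_T$ be the matrix of the form $\bar x^TA_0\bar x$, of order $mT$, with its diagonal set to zero. The diagonal entries of $A_0$ lie in $[-u^2,0]$, so

$$\bar x^TA_0\bar x\le x^TA_Tx\le\bar x^TA_0\bar x+\frac{u^2}{T^2}\|x\|^2.\tag{6}$$

**Lemma 5.3 Values on the box**

*We have $g(A_0)\le1/u^2$. If $T\ge u^6m$, then $g(A_T)\le1/(u^2-1)$.*

**Proof:**
Let $x\in[-1,1]^m$, write $y=Px=Va$, and put $\rho=\|y\|/\sqrt m=\|a\|/\sqrt r$. Then

$$x^TA_0x=\rho^2-u^2\|x-y\|^2.$$

If $\rho\le1/u$, this is at most $1/u^2$. If $\rho>1/u$, Lemma 5.2 gives a coordinate $y_i\ge(u+1/u)\rho>1+\rho/u$. Then $\|x-y\|>\rho/u$ and the value is negative.

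By (6), $g(A_T)\le u^{-2}+u^2m/T\le u^{-2}+u^{-4}\le1/(u^2-1)$. ∎

### 5.2 The Four Ratios

**Theorem 5.4**

*Let $n\ge2$, $1\le k\le n$ and $\ell=\ln(n/k)$. Each supremum in Table 1 differs from the entry shown by at most $C\ln(2+\ell)$.*

**Proof:**
For the upper bounds take $\epsilon=1/(2+\ell)$ in Corollary 3.5 and Theorem 4.2. This leaves only $s_k$ for zero diagonal when $\ln n\le2\ell$. There Lemma 3.1 gives

$$s_k\le s_1=r_1\le\ln n+C\ln(2+\ln n),$$

and the last term is $O(\ln(2+\ell))$.

For the lower bounds we may assume that $\ell$ is large, since the ratios are nonnegative. In each case let $u^2$ be the table entry minus $C'\ln\ell$, where $C'$ is a large constant. The estimate $m\le u^Ce^{u^2/2}$ then ensures that the matrix used has order at most $n$, and we pad it with zeros.

*Case 1: all $Q$.* Take the direct sum of $k$ copies of $A_0$. Its order is $km$, and $g\le k/u^2$. Apply Lemma 5.1 to the sum of the $k$ copies of the range of $P$, with $d=kr$, $\beta=1/m$ and $\nu=km$. We get $\gamma_k(w)\ge k(1-1/r)$ for every $w$. Hence $s_k\ge r_k\ge u^2-1$.

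*Case 2: $r_k$ for zero diagonal.* Take the direct sum of $k$ copies of $A_T$ with $T=\lceil u^6m\rceil$. Its order is $kmT\le ku^Ce^{u^2}$, and $g\le k/(u^2-1)$. In each copy, consider the vectors that are constant on blocks and have $\bar x$ in the range of $P$. By (6), Lemma 5.1 applies to the sum of these subspaces with $d=kr$, $\beta=1/(mT)$ and $\nu=kmT$. Hence

$$r_k\ge(u^2-1)(1-1/r)\ge u^2-2.$$

*Case 3: $s_k$ for zero diagonal.* Take one copy of $A_T$ with $T=\lceil u^6\max\{m,k\}\rceil$. Its order is at most $u^C\max\{e^{u^2},ke^{u^2/2}\}$.

Let $R$ be any set of fewer than $k$ variables. Assign the vector $v_i$ to each variable of block $i$ outside $R$, and zero to all other variables. The Gram matrix $X$ of these vectors is feasible in (4) for $F=[n]\setminus R$. Their block averages are the rows of a matrix $V-\Delta$, where in the Frobenius norm $\|\Delta\|\le k/T\le u^{-6}$. Using (6), $PV=V$ and $\|V\|^2=m$, we get

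$$\begin{aligned}tr(A_TX)&\ge\frac1m\|V-P\Delta\|^2-u^2\|(I-P)\Delta\|^2\\&\ge(1-u^{-6})^2-u^{-10}\ \ge\ 1-u^{-2}.\end{aligned}$$

Hence $s_k\ge(u^2-1)(1-u^{-2})\ge u^2-2$. ∎

For $k=1$, Case 2 gives matrices with zero diagonal for which the trace in (3) is at least $n^{t-o(1)}$ for every $w$. So (3) fails for every $t>1$.

## 6 Applying the Ellipsoid

In this section $Q$ has zero diagonal.

### 6.1 Computing Bounds

For $k>1$ the number $\lambda_k(w)$ need not be a lower bound on $f_{min}$. It yields one when the first $k-1$ directions are enumerated. A coarse grid suffices, because (2) controls all the earlier eigenvalues as well. We count subproblems and regard each as solved exactly.

**Corollary 6.1**

*Let $1\le k\le n$ and $0<\epsilon\le1/2$. There is a randomized method that solves $O(n/\epsilon)$ programs of the form (4) and at most $(C/\epsilon)^k$ convex quadratic programs over $B$, and returns a number $\hat f\le f_{min}$. With probability at least $0.98$,*

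$$\hat f/f_{min}\le(1+\epsilon)\ln(n/k)+C\ln(1/\epsilon).$$

**Proof:**
Let $\delta=\epsilon/3$, and compute the weights of Theorem 4.2 with $\delta$ in place of $\epsilon$. Write $\gamma_j=\gamma_j(w)=\gamma_j^+-\gamma_j^-$ in terms of positive and negative parts. Let $\xi_j$ be the coordinates of $W^{1/2}x$ in a corresponding orthonormal eigenbasis. Then $x^TAx=\sum_j\gamma_j\xi_j^2$, and $\sum_j\xi_j^2\le1$ on $B$.

Let $\Gamma$ be the set of points of $(\delta/\sqrt k)\mathbb Z^{k-1}$ in the unit ball. The corresponding integer vectors have $\ell_1$ norm at most $k/\delta$, so

$$|\Gamma|\le e^k\Big(\sum_{j\in\mathbb Z}e^{-\delta|j|}\Big)^{k-1}\le(7/\delta)^k.$$

For $a\in\Gamma$ define the concave function

$$\psi_a(x)=\sum_{j<k}\gamma_j^+(2a_j\xi_j-a_j^2)-\sum_j\gamma_j^-\xi_j^2.$$

It satisfies

$$x^TAx-\psi_a(x)=\sum_{j<k}\gamma_j^+(\xi_j-a_j)^2+\sum_{j\ge k}\gamma_j^+\xi_j^2\ge0.$$

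Given $x\in B$, rounding $\xi_1,\dots,\xi_{k-1}$ toward zero gives an $a\in\Gamma$ for which this difference is at most

$$h=\gamma_k^++\frac{\delta^2}k\sum_{j<k}\gamma_j^+.$$

So $\hat f=-h-\max_{a\in\Gamma}\max_{x\in B}\psi_a(x)$ satisfies $g\le-\hat f\le g+h$, whatever the weights are.

Both applications of Theorem 3.4 succeed with probability at least $0.98$. In that event, (2) and the inequality $\frac1k\sum_{j\le k}\ln(n/j)\le\ln(n/k)+1$ give

$$h/g\le(1+\delta)(1+\delta^2)\ln(n/k)+C\ln(1/\delta).$$

∎

For fixed $0<\kappa<1$, therefore, $2^{O(\kappa n)}$ convex programs give a bound within a factor $O(\ln(2/\kappa))$. Likewise $2^{O(n^\kappa)}$ of them give the factor $(1-\kappa+o(1))\ln n$.

### 6.2 Symmetric Instances

For sufficiently symmetric $Q$, the result can be stated without weights.

**Corollary 6.2**

*Suppose that every spectral projector of $Q$ has constant diagonal, and that the $d$-th smallest eigenvalue $\lambda_d(Q)$ is negative. Then for $0<\epsilon\le1/2$,*

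$$|f_{min}|\ge\frac{n\,|\lambda_d(Q)|}{(1+\epsilon)\ln(n/d)+C\ln(1/\epsilon)}.$$

**Proof:**
Let $H$ be the sum of the eigenspaces of $Q$ with eigenvalue at most $\lambda_d(Q)$, and let $d'\ge d$ be its dimension. Put $\delta=\epsilon/3$ and $k=\lceil\delta d'\rceil$. Lemma 5.1 with $\nu=n$ gives

$$\gamma_k(w)\ge(1-\delta)\,n\,|\lambda_d(Q)|\quad\text{for all }w\in U.$$

Now apply Theorem 4.2 with $\delta$ in place of $\epsilon$, and use $n/k\le n/(\delta d)$ and $(1+\delta)/(1-\delta)\le1+\epsilon$. ∎

The hypothesis on the projectors holds for the adjacency matrix of any vertex-transitive weighted graph. There the maximum cut exceeds half the total weight by $|f_{min}|/4$, which is at most $n|\lambda_1(Q)|/4$. If the least eigenvalue has multiplicity $d$, Corollary 6.2 shows that this eigenvalue bound on the excess is accurate within a factor $O(\ln(2n/d))$.

## 7 Conclusions

The logarithmic error of the ellipsoid bound is confined to a few directions, and even to a few variables. For a well chosen ellipsoid, the fraction of eigenvalues that overshoot by a factor $s$ decays exponentially in $s$. The critical rate is 1 for zero diagonal and $1/2$ for general matrices on the box.

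We have not decided whether (3) holds at $t=1$, and the second order terms in Table 1 are undetermined. Our construction is randomized and solves a linear number of semidefinite programs. It would be useful to obtain the same weights from one deterministic interior point computation.
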